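# A Nearly Lossless Linear-Size Reduction for 1-norm Soft Margin AUC Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to learn a ranking function with high AUC is to optimize the 1-norm soft margin over all $pn$ pairs of $p$ positive and $n$ negative instances. With parameter $\varepsilon$ and optimal value $\gamma^*$, this gives margin at least $\gamma^*$ on a fraction $1-\varepsilon$ of the pairs. Suehiro, Hatano and Takimoto gave a program of linear size that keeps this margin on a fraction $(1-\sqrt\varepsilon)^2$. For every $\delta\in(0,1]$, we give a linear program of size $O((p+n)\log(2/\delta))$ that keeps it on a fraction $1-(1+\delta)\varepsilon$. The size does not depend on $\varepsilon$. Moreover, the solution is within $2\delta$ of optimal for the problem over pairs. We show that, for this accuracy, the logarithmic dependence on $\delta$ is optimal among reductions that are fixed before the data are seen.

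## 1 Introduction

In bipartite ranking, a learner receives $p$ positive and $n$ negative instances and looks for a function that scores positives above negatives. The probability that a random positive–negative pair is ordered correctly is the AUC of the function. Generalization bounds show that a large margin on most sample pairs yields a high AUC [13]. This motivates the 1-norm soft margin problem over pairs. Its solution has margin at least $\gamma^*$, the optimal value, on all but $\nu=\varepsilon pn$ pairs, where $\nu$ is chosen by the user.

The difficulty is that this linear program has $pn$ constraints. Suehiro, Hatano and Takimoto [14] replaced it by a program of size $O(p+n)$. Their main theorem, with its best choice of parameters, guarantees margin $\gamma^*$ on $(1-\sqrt\varepsilon)^2pn$ pairs. The exceptional fraction thus grows from $\varepsilon$ to $2\sqrt\varepsilon-\varepsilon$.

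In this paper, we show that linear size is possible with almost no such loss. Suppose that $p\le n$. For every $\delta\in[0,1]$, we construct a single linear program of size
$$O\big(n\log(2\min\{p,1/\delta\})\big)$$
whose solutions have margin at least $\gamma^*$ on more than $(1-(1+\delta)\varepsilon)pn$ pairs. The construction is deterministic and the hidden constant is absolute. For $\varepsilon=0.05$ and $\delta=0.1$, the guaranteed fraction rises from about $60\%$ to $94.5\%$. The solutions also have soft margin at least $\gamma^*-2\delta$ over pairs, a kind of guarantee that [14] does not give.

We then prove lower bounds. Let $\varepsilon\le1/2$, and let $\min\{\varepsilon p,1/\delta\}$ exceed an absolute constant. Then any reduction that is fixed in advance and attains soft margin $\gamma^*-2\delta$ needs $\Omega(n\log\min\{\varepsilon p,1/\delta\})$ inequalities. We also show that the program of [14] does lose a fraction of order $\sqrt\varepsilon$, so a sharper analysis of it cannot give our bound.

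Two qualifications are in order. Unlike the program of [14], ours is a general linear program and not an ordinary classification problem. Also, its constants are large, and we make no claim about practical speed.

Several lines of earlier work are related. The guarantee of [14] was first obtained for SoftRankBoost [9], and the approach of [14] is developed further in [15]. Joachims [5] handles the pairwise hinge loss by an iterative cutting-plane method that sorts the scores in each round. Norton and Uryasev [10] study a closely related pairwise objective, the buffered AUC. Formulations over instances are known for the square loss [16] and for a univariate surrogate [8], but these change the objective.

One may also keep only some of the pairs [2]. For example, the $\ell_1$ sparsifiers of Reis and Rothvoss [12], applied through $\max\{x,0\}=(x+|x|)/2$, give additive error $\delta$ with $O(n/(\varepsilon\delta)^2)$ terms. In Section 5 we show that soft margin optimization on a fixed set of pairs needs $\Omega(n/\varepsilon)$ of them, even to lose less than a fraction $2\varepsilon$.

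Our proofs use several known ideas. Goemans [3] turned sorting networks into linear programs and proved a matching lower bound by counting faces. The use of a sorted copy of a variable vector is developed in [6, 7]. The linear description of the sum of the largest entries is from [11]. Merging and pruning summaries with relative rank error is a technique from data streams [17], and such summaries were used to count inversions in [4]. What we add is a way to merge and prune *unknown* scores by linear constraints of total linear size, while preserving the pairwise hinge loss up to a factor $1+\delta$.

## 2 Preliminaries

Let $\boldsymbol x_1^+,\dots,\boldsymbol x_p^+$ and $\boldsymbol x_1^-,\dots,\boldsymbol x_n^-$ be the instances, and let $h_1,\dots,h_N$ be hypotheses with values in $[-1,1]$. We call these data a *sample*. By exchanging the classes and negating the hypotheses, we may assume $p\le n$. For $\alpha$ in the probability simplex $\mathcal P_N$, let $f_\alpha=\sum_k\alpha_kh_k$. We write $a_+=\max\{a,0\}$ and $1/0=\infty$.

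### 2.1 1-norm soft margin over pairs

The margin of the pair $(i,j)$ is $\mu_{ij}(\alpha)=(f_\alpha(\boldsymbol x_i^+)-f_\alpha(\boldsymbol x_j^-))/2\in[-1,1]$. Fix $\nu\in\{1,\dots,pn\}$ and put $\varepsilon=\nu/(pn)$. After eliminating the slack variables, the soft margin problem over pairs reads
$$\gamma^*=\max_{\alpha\in\mathcal P_N}\Gamma(\alpha),\qquad \Gamma(\alpha)=\max_{\rho}\Big\{\rho-\frac1\nu\sum_{i,j}(\rho-\mu_{ij}(\alpha))_+\Big\}.\tag{1}$$
The inner maximum is attained when $\rho$ is the $\nu$-th smallest margin. Hence $\Gamma(\alpha)$ is the mean of the $\nu$ smallest margins.

An *oblivious reduction* consists of a system of linear equations and inequalities together with a linear objective to be maximized. Its variables are scores $u\in\mathbb R^p$ and $v\in\mathbb R^n$, and any number of auxiliary variables. It may depend on $p,n,\nu$ and accuracy parameters, but not on the hypotheses. It is applied to a sample by adding
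$$\alpha\in\mathcal P_N,\qquad u_i=f_\alpha(\boldsymbol x_i^+),\qquad v_j=f_\alpha(\boldsymbol x_j^-).\tag{2}$$
The *size* of a system is its total number of variables, constraints and nonzero coefficients. We do not count (2), which contains the data matrix once and is common to all reductions.

For example, the reduction of [14] fixes $\nu^+\in(0,p]$ and $\nu^-\in(0,n]$ with $\nu^+\nu^-=\nu$ and solves
$$\begin{aligned}\max\ &\rho-\frac1{2\nu^+}\sum_i\xi_i^+-\frac1{2\nu^-}\sum_j\xi_j^-\\ \text{sub.to }\ &u_i+b\ge\rho-\xi_i^+,\quad -v_j-b\ge\rho-\xi_j^-,\quad \xi^+,\xi^-\ge0.\end{aligned}\tag{3}$$
Theorem 3 of [14] states that its solution has margin at least $\gamma^*$ on $(p-\nu^+)(n-\nu^-)$ pairs. By the AM–GM inequality, this number is at most $(1-\sqrt\varepsilon)^2pn$.

### 2.2 Weighted lists

A *list* $x=(x_1,\dots,x_k)$ has real entries and positive integer weights $w_1,\dots,w_k$, with total weight $W$. In our programs the entries are variables and the weights are constants. A vector is regarded as a list with unit weights. Define
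$$\varphi_x(\tau)=\sum_iw_i(x_i-\tau)_+ .$$
For an integer $0\le r\le W$, let $T_x(r)$ be the sum of the $r$ largest entries, where $x_i$ is repeated $w_i$ times. Then
$$\varphi_x(\tau)=\max_{0\le r\le W}\{T_x(r)-r\tau\},\qquad T_x(r)=\min_\tau\{r\tau+\varphi_x(\tau)\}\quad(r\ge1).\tag{4}$$
The maximum is attained by taking the entries above $\tau$, and the minimum at the $r$-th largest entry (see [11]). Inequalities between functions are understood pointwise.

For lists $x,y$ with weights $w,w'$, the *pairwise hinge loss* is
$$L(x,y)=\sum_{i,j}w_iw'_j(x_i+y_j)_+=\sum_jw'_j\varphi_x(-y_j)=\sum_iw_i\varphi_y(-x_i).$$
Replacing one list at a time shows that, for $\kappa\ge1$,
$$\varphi_x\le\kappa\varphi_{x'}\ \text{ and }\ \varphi_y\le\kappa\varphi_{y'}\quad\Longrightarrow\quad L(x,y)\le\kappa^2L(x',y').\tag{5}$$

The sum in (1) equals $L(s,t)$ for $s_i=\rho-u_i/2$ and $t_j=v_j/2$. We therefore look for a small description of $L$. A *$\kappa$-formulation* is a linear system in $s\in\mathbb R^p$, $t\in\mathbb R^n$, $\ell\in\mathbb R$ and auxiliary variables such that:

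- **(F1)** every solution satisfies $L(s,t)\le\kappa\ell$;
- **(F2)** every $(s,t)$ extends to a solution with $\ell\le L(s,t)$.

### 2.3 Sorting by linear constraints

A comparator replaces two numbers by their maximum and their minimum. We use the following result.

**Theorem 1 (Ajtai, Komlós and Szemerédi [1]).** For every $k$, one can construct a fixed network of $O(k\log 2k)$ comparators that arranges every vector of $\mathbb R^k$ in nonincreasing order.

The next lemma is Goemans' construction [3] with a variable output, as in [6, 7].

**Lemma 2.** There is a linear system $\mathrm{Sort}(x,z)$ of size $O(k\log2k)$, in $x,z\in\mathbb R^k$ and auxiliary variables, with two properties. Every solution satisfies $z_1\ge\dots\ge z_k$, $\varphi_x\le\varphi_z$ and $T_x\le T_z$. Every $x$ extends to a solution in which $z$ is the nonincreasing rearrangement of $x$.

*Proof.* Replace each comparator, with inputs $a,b$ and outputs $c,d$, by the constraints $c+d=a+b$, $c\ge a$ and $c\ge b$. Add $z_1\ge\dots\ge z_k$ for the final outputs. The true run of the network is a solution.

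In any solution,
$$\varphi_{(a,b)}(\tau)=\max\{0,\ \max\{a,b\}-\tau,\ a+b-2\tau\}\le\varphi_{(c,d)}(\tau)$$
at each comparator. Hence $\varphi_x\le\varphi_z$, and (4) gives $T_x\le T_z$. □

## 3 Exact formulation of the loss over pairs

In this section, we treat the case $\kappa=1$. It will be used when $p$ is at most polynomial in $1/\delta$.

For a vector $x\in\mathbb R^k$, let
$$M(x)=\sum_{i<i'}\max\{x_i,x_{i'}\}=\sum_{r=1}^{k-1}T_x(r).$$
For $a\in\mathbb R^p$ and $b\in\mathbb R^k$, let $(a,-b)$ denote concatenation. Since $(a_i+b_j)_+=\max\{a_i,-b_j\}+b_j$, we have the following analogue of the Mann–Whitney rank-sum identity:
$$L(a,b)=M((a,-b))-M(a)-M(-b)+p\sum_jb_j.\tag{6}$$
Two convex terms appear with a negative sign. However, they are linear once $a$ and $b$ are sorted.

**Lemma 3.** There is a $1$-formulation of size $O(n\log2p)$.

*Proof.* Split $t$ into $\lceil n/p\rceil\le2n/p$ pieces of length at most $p$. The loss is additive over the pieces. So it suffices to treat $t\in\mathbb R^k$, $k\le p$, with size $O(p\log2p)$.

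Impose $\mathrm{Sort}(s,a)$, $\mathrm{Sort}(t,b)$, $\mathrm{Sort}((a,-b),c)$ and
$$\ell=\sum_{i=1}^{p+k}(p+k-i)c_i-\sum_{i=1}^p(p-i)a_i+\sum_{j=1}^k(p+j-1)b_j .$$
In any solution, $a,b,c$ are nonincreasing, so
$$\ell=M(c)-M(a)-M(-b)+p\sum_jb_j.$$
Lemma 2 gives $M(c)\ge M((a,-b))$. Thus $\ell\ge L(a,b)$ by (6), and $L(a,b)\ge L(s,t)$ by (5). This proves (F1). If all three systems output the true rearrangements, both inequalities are equalities. This proves (F2). □

## 4 Linear-size reduction from soft margin optimization over pairs

We now shorten $s$ and $t$ until all pairs of their entries can be written down.

### 4.1 Summaries

A *$\kappa$-summary* is a linear system in an input list $x$, an output list $z$ of the same total weight, and auxiliary variables, such that:

- **(S1)** every solution satisfies $\varphi_x\le\kappa\varphi_z$;
- **(S2)** every value of $x$ extends to a solution with $\varphi_z\le\varphi_x$.

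Summaries can be combined in two ways. Feeding the output of a $\kappa$-summary into a $\kappa'$-summary gives a $\kappa\kappa'$-summary. Applying $\kappa$-summaries to the parts of a partition of $x$ and concatenating the outputs gives a $\kappa$-summary, because $\varphi$ is additive under concatenation.

The basic step keeps the sums $T_x(r)$ only for a geometric sequence of ranks.

**Lemma 4.** Let $\eta\in(0,1]$. Lists of length $k$ with given weights of total $W$ have a $(1+\eta)$-summary with output length $q\le2+2\eta^{-1}\ln W$ and size $O(kq)$. For unit weights, there is also one with the same output length and size $O(k\log2k)$.

*Proof.* Put $r_0=0$ and
$$r_l=\min\{W,\ \lfloor(1+\eta)r_{l-1}\rfloor+1\},$$
and stop at the first $q$ with $r_q=W$. The sequence is strictly increasing, so $q\le W$. For $1\le l<q$ we have $(1+\eta)^{l-1}\le r_l<W$. Since $\ln(1+\eta)\ge\eta/2$, the stated bound on $q$ follows. Moreover, for any integer $r\in[1,W]$, the largest $l$ with $r_l\le r$ satisfies
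$$r_l\le r\le(1+\eta)r_l.\tag{7}$$

Give the output $z_l$ the weight $r_l-r_{l-1}$. Introduce variables $Z_l$ with
$$Z_0=0,\qquad Z_l-Z_{l-1}=(r_l-r_{l-1})z_l .$$
For general weights, add the constraints
$$Z_l\ge r_l\tau_l+\sum_iw_i\xi_{il},\qquad\xi_{il}\ge x_i-\tau_l,\qquad\xi_{il}\ge0$$
for $1\le i\le k$ and $1\le l\le q$. For unit weights, we may instead add $\mathrm{Sort}(x,y)$ and $Z_l-Z_{l-1}=\sum_{r_{l-1}<i\le r_l}y_i$. The sizes are as claimed.

By (4) in the first case and Lemma 2 in the second, every solution has $Z_l\ge T_x(r_l)$ for all $l$. For the same reasons, every $x$ extends to a solution with equality for all $l$.

For (S1), fix $\tau$ with $\varphi_x(\tau)>0$. The sequence $G(r)=T_x(r)-r\tau$ is concave and $G(0)=0$. Choose $r\ge1$ with $G(r)=\varphi_x(\tau)$, and choose $l$ as in (7). Then
$$\varphi_z(\tau)\ge Z_l-r_l\tau\ge G(r_l)\ge\frac{r_l}{r}G(r)\ge\frac{\varphi_x(\tau)}{1+\eta}.$$

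For (S2), take a solution with $Z_l=T_x(r_l)$ for all $l$. Then $z_l$ is the mean of the entries of $x$ with ranks $r_{l-1}+1,\dots,r_l$, counted with multiplicity. Jensen's inequality on each of these groups gives $\varphi_z\le\varphi_x$. □

One application of Lemma 4 to the whole input is not of linear size. We therefore apply it along a binary tree, with accuracy increasing toward the root. Both the errors and the sizes then form convergent series. For $\delta\in(0,1]$, let
$$d_0=\lceil4\log_2(28/\delta)\rceil .$$

**Lemma 5.** Vectors of length $k>2^{d_0}$ have an $e^{\delta/4}$-summary of size $O(kd_0)$ with output length $O(k^{1/4}\log k)$.

*Proof.* For each level $d=d_0,\dots,\lceil\log_2k\rceil$, divide the indices into consecutive blocks of length $2^d$, the last possibly shorter. Since $2^d<2k$, there are at most $3k/2^d$ blocks. The last level has one block. Put $\eta_d=2^{-d/4}$.

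At level $d_0$, apply the unit-weight version of Lemma 4 to each block with $\eta=\eta_{d_0}$. This has total size $O(kd_0)$. A block at level $d>d_0$ is a union of at most two blocks of level $d-1$. Concatenate their outputs and apply the general version of Lemma 4 with $\eta=\eta_d$.

A list at level $d$ has total weight at most $2^d$. Hence each output at that level has length $O(d\,2^{d/4})$, which gives the claimed final length. A block at level $d>d_0$ costs $O(d^22^{d/2})$. All these levels together cost
$$O\Big(k\sum_{d\ge1}d^22^{-d/2}\Big)=O(k).$$
Finally, the factor of the combined summary is at most
$$\prod_{d\ge d_0}(1+\eta_d)\le\exp\Big(\frac{2^{-d_0/4}}{1-2^{-1/4}}\Big)\le\exp\big(7\cdot2^{-d_0/4}\big)\le e^{\delta/4}.\qquad\square$$

**Theorem 6.** For every $\delta\in[0,1]$, there is a $(1+\delta)$-formulation of size $O(n\log(2\min\{p,1/\delta\}))$.

*Proof.* If $\delta=0$ or $p\le2^{d_0}$, use Lemma 3. In the latter case $\log2p=O(\log(2/\delta))$, so the size is as claimed.

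Otherwise $n\ge p>2^{d_0}$. Apply Lemma 5 to $s$ and to $t$. Let $z,z'$ be the outputs, with weights $w,w'$, and add
$$\zeta_{ij}\ge z_i+z'_j,\qquad\zeta_{ij}\ge0,\qquad\ell=\sum_{i,j}w_iw'_j\zeta_{ij}.$$
These constraints have size $O(\sqrt n\log^2n)=O(n)$. The total size is $O(nd_0)$, where $d_0<\log_2p$ and $d_0=O(\log(2/\delta))$.

By (S1) and (5), every solution satisfies
$$L(s,t)\le e^{\delta/2}L(z,z')\le(1+\delta)\ell,$$
since $e^{\delta/2}\le1+\delta$ on $[0,1]$. By (S2) and (5), every $(s,t)$ admits outputs with $L(z,z')\le L(s,t)$. Taking $\zeta_{ij}=(z_i+z'_j)_+$ gives (F2). □

### 4.2 Our method

Our reduction is the following linear program, taken together with (2):
$$\begin{aligned}\hat\gamma=\max\ &\rho-\ell/\nu\\ \text{sub.to }\ &s_i=\rho-u_i/2\quad(i=1,\dots,p),\\ &t_j=v_j/2\quad(j=1,\dots,n),\\ &\rho\le1,\\ &\text{the system of Theorem 6 on }(s,t,\ell).\end{aligned}\tag{8}$$

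**Theorem 7.** For every $\delta\in[0,1]$ and every $\nu$, problem (8) is an oblivious reduction of size $O(n\log(2\min\{p,1/\delta\}))$, with an absolute constant. On every sample it has an optimal solution. The weight vector $\hat\alpha$ of any optimal solution satisfies:

- **(a)** fewer than $(1+\delta)\nu$ pairs have $\mu_{ij}(\hat\alpha)<\gamma^*$;
- **(b)** $\Gamma(\hat\alpha)\ge\hat\gamma-2\delta\ge\gamma^*-2\delta$.

In particular, for $\delta=0$ the vector $\hat\alpha$ is optimal for (1).

*Proof.* The size bound follows from Theorem 6. Let $\alpha^*$ be optimal for (1), and let $\rho^*\le1$ be its $\nu$-th smallest margin. By (F2), $(\rho^*,\alpha^*)$ extends to a feasible point of (8) with value at least $\gamma^*$. By (F1), every feasible point has $\ell\ge0$, so the objective is at most $1$. Hence an optimum exists and $\hat\gamma\ge\gamma^*$.

Take an optimal solution and put $D=\hat\rho-\hat\gamma=\hat\ell/\nu$. Since $\hat\rho\le1$ and $\hat\gamma\ge\gamma^*\ge-1$, we have $0\le D\le2$. Property (F1) gives
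$$\sum_{i,j}(\hat\rho-\mu_{ij}(\hat\alpha))_+\le(1+\delta)\nu D.\tag{9}$$

Suppose that $K\ge1$ pairs have margin below $\hat\gamma$. Each contributes more than $D$ to the left side of (9), so $KD<(1+\delta)\nu D$. This forces $D>0$ and $K<(1+\delta)\nu$. As $\hat\gamma\ge\gamma^*$, (a) follows.

For (b), substitute $\rho=\hat\rho$ in (1) and use (9):
$$\Gamma(\hat\alpha)\ge\hat\rho-(1+\delta)D=\hat\gamma-\delta D\ge\hat\gamma-2\delta.\qquad\square$$

**Corollary 8.** Fix $\delta\in(0,1]$. For every $\nu=\varepsilon pn$, problem (8) has size $O(p+n)$, uniformly in $\varepsilon$. Its solutions have margin at least $\gamma^*$ on more than $(1-(1+\delta)\varepsilon)pn$ pairs.

## 5 Lower bounds

### 5.1 Size of oblivious reductions

The next theorem allows any number of variables and equations, and arbitrary real coefficients.

**Theorem 9.** Let $\nu\le pn/2$ and $k=\lfloor\nu/n\rfloor$. Let $q$ be an integer with $1\le q\le k/4$, and put $\theta=2^{-12}q^{-2}$. Consider an oblivious reduction with $r$ inequalities that has an optimal solution on every sample with $N\le2$. Suppose that one of the following holds:

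- **(A)** on all such samples, every optimal solution has $\Gamma(\hat\alpha)\ge\gamma^*-\theta$;
- **(B)** on all such samples, the optimal value is within $\theta$ of $\gamma^*$.

Then $r\ge n(\frac12\log_2q-3)$.

*Proof.* Let $\sigma=2\lfloor k/(4q)\rfloor$ and $X=\{0,\sigma,\dots,(q-1)\sigma\}^n$. Then $\sigma\ge k/(4q)$, and all coordinates of points of $X$ are even integers in $[0,k/2]$. For $x\in[0,k/2]^n$, let $h_x$ be the hypothesis with scores
$$u_i=\frac{\min\{i,2k\}}{2k},\qquad v_j=\frac{x_j}{2k}.$$
Note that $2k\le p$. Write $\Gamma_x$ for the soft margin of $h_x$.

For each $x\in X$, fix an optimal solution of the reduction on the sample whose only hypothesis is $h_x$. Call $x,x'\in X$ *equivalent* if they are rearrangements of each other and their fixed solutions have the same set of tight inequalities. Since $q\le n$, there are at most
$$2^r\binom{n+q-1}{q-1}\le2^r4^n$$
classes. We claim that equivalent points differ in at most $n/2$ coordinates. Suppose that $x,x'$ violate this, and consider the sample with the two hypotheses $h_x,h_{x'}$.

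First, we show that the reduction has an optimal solution using only one of the two hypotheses. Apply linear programming duality with the scores fixed to those of $h_x$. The optimal multipliers give an affine function $U(u,v)$ that bounds the objective from above at every feasible point, whatever its scores. Equality holds at any feasible point where all inequalities with positive multipliers are tight.

By complementary slackness, this is the case for the fixed solution of $x$. By equivalence, it is also the case for that of $x'$. On the segment between the two score vectors, $U$ is maximized at an endpoint. So one of the two fixed solutions is optimal for the sample with both hypotheses. Since $\Gamma_x=\Gamma_{x'}$, either (A) or (B) implies that, for this sample,
$$\gamma^*\le\Gamma_x+2\theta.\tag{10}$$

Next, we show that the average of the two hypotheses violates (10). The margins of $h_x$ are the integers $\min\{i,2k\}-x_j$ divided by $4k$. Let $R$ be the $\nu$-th smallest of these integers, which is the same for $x'$. Recall that $nk\le\nu<n(k+1)$.

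All pairs with $i\le k+1$ give integers at most $k+1$, so $R\le k+1$. A negative integer requires $i<k/2$, so $R\ge0$. As $k\ge4$, we get $0\le R+y\le2k$ for all $y\in[0,k/2]$. For integers $0\le y\le2k$,
$$\Psi(y):=\sum_{i=1}^p(y-\min\{i,2k\})_+=\frac{y(y-1)}2 .$$
The midpoint $\bar x=(x+x')/2$ has integer coordinates. The choice $\rho=R/(4k)$ is optimal in (1) for both $h_x$ and $h_{x'}$. Using it for $h_{\bar x}$ gives
$$\Gamma_{\bar x}-\Gamma_x\ge\frac1{4k\nu}\sum_j\Big(\frac{\Psi(R+x_j)+\Psi(R+x'_j)}2-\Psi(R+\bar x_j)\Big)=\frac{\|x-x'\|_2^2}{32k\nu}.$$
Now $\|x-x'\|_2^2>n\sigma^2/2\ge nk^2/(32q^2)$ and $\nu<2nk$. Hence $\Gamma_{\bar x}-\Gamma_x>2^{-11}q^{-2}=2\theta$. This contradicts (10) and proves the claim.

Each class therefore lies in a Hamming ball of radius $n/2$, and has at most $2^nq^{n/2}$ elements. Thus $q^n\le2^r\,8^n\,q^{n/2}$, which is the stated bound. □

Taking $q=\lfloor\min\{k/4,(2^{13}\delta)^{-1/2}\}\rfloor$ gives $\theta\ge2\delta$, and we obtain the following.

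**Corollary 10.** Let $\varepsilon\le1/2$, and let $\min\{\varepsilon p,1/\delta\}$ exceed a sufficiently large absolute constant. Any oblivious reduction that guarantees $\Gamma(\hat\alpha)\ge\gamma^*-2\delta$ has $\Omega(n\log\min\{\varepsilon p,1/\delta\})$ inequalities.

In this range, the size in Theorem 7 is optimal up to a constant factor whenever $\varepsilon p\ge\min\{p,1/\delta\}^c$ for a fixed $c>0$. This includes every fixed $\varepsilon\le1/2$ and all large $p$.

### 5.2 Number of exceptional pairs

Finally, we compare Theorem 7(a) with the best possible count and with the earlier approaches. Call a pair *exceptional* if its margin is below $\gamma^*$.

**Proposition 11.**

1. There is a sample on which every $\alpha$ has at least $\nu-n$ exceptional pairs.
2. For any fixed $\nu^+,\nu^-$, there is a sample on which the solution of (3) has at least $\frac12\sqrt\varepsilon\,pn-n$ exceptional pairs.
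3. Let $1/p\le\varepsilon\le1/4$. Fix a set $E$ of at most $n/(10\varepsilon)$ pairs, with positive weights $w_{ij}$ of sum at least $1$. There is a sample on which maximizing $\rho-\sum_{(i,j)\in E}w_{ij}(\rho-\mu_{ij}(\alpha))_+$ yields at least $2\nu$ exceptional pairs.

*Proof.* For a set $A$ of positives and a set $B$ of negatives, let $h_{A,B}$ be $0$ on $A\cup B$, $1$ on the other positives, and $-1$ on the other negatives. Its margin is $0$ on $A\times B$ and at least $1/2$ elsewhere.

For part 1, use only $h_{A,B}$, with $|A|=\lceil\nu/n\rceil-1$ and $|B|=n$. Then $\nu-n\le|A||B|<\nu$. Hence $\gamma^*>0$, and all of $A\times B$ is exceptional.

For parts 2 and 3, add the hypothesis $h_0$ that equals $1/8$ on positives and $-1/8$ on negatives. Then $\gamma^*\ge1/8$. By shifting $\rho$ and rescaling, the value of either program at $(1-\lambda)h_0+\lambda h_{A,B}$ is $(1-\lambda)/8+\lambda V$, where $V$ is its value at $h_{A,B}$. If $V>1/8$, the program returns $h_{A,B}$, and all of $A\times B$ is exceptional.

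In part 2, either $\nu^+\ge\sqrt\varepsilon p$ or $\nu^-\ge\sqrt\varepsilon n$. In the first case, take $|A|=\lfloor\nu^+/2\rfloor$ and $|B|=n$. The choice $\rho=1/2$, $b=-1/2$ shows that $V\ge1/2-|A|/(2\nu^+)\ge1/4$. The second case is symmetric.

In part 3, let $A$ consist of the $\lceil4\varepsilon p\rceil\le5\varepsilon p$ positives that occur least often in $E$. Together they occur in at most $5\varepsilon|E|\le n/2$ pairs of $E$. Let $B$ be the set of negatives not paired with $A$ in $E$. Then $V\ge1/2$ and $|A||B|\ge4\varepsilon p\cdot n/2=2\nu$. □

## 6 Conclusion and Future Work

We have shown that a linear program of linear size can keep the margin $\gamma^*$ on all but a fraction $(1+\delta)\varepsilon$ of the pairs, in place of $2\sqrt\varepsilon-\varepsilon$. The same program nearly optimizes the soft margin over pairs, and its size has the optimal dependence on the accuracy for that task. Since Theorem 6 concerns only the scores, it also applies with other regularizers, such as the 2-norm.

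Our size lower bound concerns guarantee (b) of Theorem 7. We do not know whether guarantee (a) alone can be attained with $\delta=0$ at size $O(p+n)$. It also remains to find a version with small constants and to evaluate it on real data.
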